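# The Least Aggregation Error of Blind Uncoded Over-the-Air Federated Learning in Large Random Cell-Free Networks: A Transition at Path-Loss Exponent Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sifaou and Li proposed over-the-air federated learning over cell-free massive MIMO, in which clients without channel knowledge send uncoded updates with a common scaling factor. They analyzed maximum ratio combining and left other receivers open. We determine how much any receiver can gain. We consider a large planar network with Poisson clients, Poisson or grid access points (APs) with a fixed number of antennas, Rayleigh fading with well-conditioned correlation, and bounded power-law path loss of exponent $\alpha>2$. Let the SNR be $\rho\ge1$, and let there be $1-\epsilon$ clients per antenna, with $0\le\epsilon\le1/2$. The least mean squared error per client in estimating a sum of independent Gaussian updates is $\rho^{-1}\delta^{1-q+o(1)}$ as $\delta\to0$, where $q=\max\{2,\alpha-1\}$ and $\delta=\max\{\epsilon,\rho^{-1/q}\}$. For $\alpha\le3$, these are the exponents of a co-located array with i.i.d. fading. For $\alpha>3$, they are strictly worse. If each AP knows at most $K$ channels and $K$ is large, the best linear receiver has, up to constants, the same error with $\rho$ replaced by $\min\{\rho,K^{\alpha/2-1}\}$.

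## I. Introduction

In federated learning, a central server (CS) repeatedly averages the model updates of many clients. Over-the-air federated learning (OTA-FL) forms this average from simultaneous analog transmissions. When the receiver has many antennas, the clients can be blind, meaning that they need no channel state information (CSI) [2].

Sifaou and Li [1] brought blind OTA-FL to the scalable cell-free architecture of [3]. There the numbers of clients and APs grow together, while each AP has a fixed number of antennas and serves a bounded number of clients. Their error bound for maximum ratio combining (MRC) has an interference term, which power does not reduce, and a noise term. They suggested the minimum mean squared error (MMSE) receiver for future study. We ask when a receiver can remove the interference, and how much noise it must accept in exchange.

Several lines of work are related. Chen, Björnson and Fischione [4] optimized transceivers for over-the-air computation in finite cell-free networks and showed that CSI errors leave an error floor. MMSE reception is well understood for i.i.d. channels [5], and has been analyzed for many-antenna base stations among randomly placed users [6]. Deterministic equivalents [7] cover variance profiles in which every entry is small. For profiles with finitely many blocks, Krüger and Renfrew [8] showed that the zero pattern can change the spectral singularity at the origin. These results do not cover the regime of [1], where a few nearby antennas receive a fixed share of each client's power. We know of no earlier determination of the high-SNR or high-load exponents in that regime. A transition at $\alpha=3$ is known in a different problem, the capacity scaling of ad hoc networks [9].

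Under Assumption 1 below, and in the large-network limit, our contributions are the following.

- With one antenna per client and $\alpha>3$, the least error per client for Gaussian updates is $\rho^{-1/(\alpha-1)}$ up to logarithmic factors. The lower bound covers nonlinear receivers with perfect global CSI. For $\alpha\le3$, the error is $\rho^{-1/2+o(1)}$.
- With a spare fraction $\epsilon>0$ of the antennas, the error decays as $1/\rho$. Its coefficient is $\epsilon^{-\max\{1,\alpha-2\}+o(1)}$ as $\epsilon\to0$.
- With $K$ known channels per AP and $K$ large, we find the error of the best association and linear receiver, up to constants, in terms of the full-CSI error.

The lower bound rests on the local imbalance between clients and antennas, which also governs planar matching [10] and resembles the Imry–Ma mechanism [11]. To exploit it, we compare two properties of the expected log-determinant. It is convex under exponential rescalings of rows and columns, a device in the spirit of [12]. It is also concave in the intensity measure of the columns, by an argument modeled on the interpolation method [13], [14]. One concentration estimate uses sprinkling from percolation theory [15].

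Positive constants $c,C$ may change between lines. They depend only on $\alpha,M,c_0,C_0$ and on an auxiliary exponent $\eta$ or $\zeta$ when one is present. We write $\mathbf 1$ for the all-ones vector, $\preceq$ for the semidefinite order, and $\asymp$ for equality up to constants.

Section II gives the model, and Section III identifies the optimal error. Section IV states the main results, Section V compares them with a co-located array, and Section VI concludes. Proofs are in the appendices.

## II. System Model

### A. Federated learning

As in [1], client $n$ packs two entries of its update into a complex symbol $x_n$, and all $N$ clients apply the same scaling factor. After normalization, the $LM$ antennas of the $L$ APs receive

$$\mathbf y=\sqrt\rho\,\mathbf H\mathbf x+\mathbf z,\qquad \mathbf z\sim\mathcal{CN}(\mathbf 0,\mathbf I).$$

The CS estimates $\sum_nx_n$. The *error per client* is the mean squared error of this estimate divided by $\mathbb EN$.

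### B. Cell-free massive MIMO

The network occupies a square torus whose side $\Lambda$ tends to infinity through powers of two. Distances and displacements are taken on the torus.

**Assumption 1.**

1. The AP positions $a_\ell$ form either a unit-intensity Poisson process or the integer grid. Each AP has $M$ antennas, with $M$ fixed.
2. The client positions $u_n$ form an independent Poisson process of intensity $\lambda=(1-\epsilon)M$, with $0\le\epsilon\le1/2$.
3. Given the positions, the channels $\mathbf h_{n\ell}\sim\mathcal{CN}(\mathbf 0,\mathbf R_{n\ell})$ are independent. Here $\mathbf R_{n\ell}=\mathbf R(u_n-a_\ell)$ and, for some $\alpha>2$ and $c_0,C_0>0$,
$$c_0(1+|z|)^{-\alpha}\mathbf I\preceq\mathbf R(z)\preceq C_0(1+|z|)^{-\alpha}\mathbf I.$$

We call $\epsilon=0$ *full load*.

## III. Optimal Aggregation over Cell-Free Massive MIMO

Define
$$\mathbf G=(\mathbf I+\rho\mathbf H^H\mathbf H)^{-1},\qquad \tilde{\mathbf G}=(\mathbf I+\rho\mathbf H\mathbf H^H)^{-1},\qquad \mathcal E_\epsilon(\rho)=\lim_{\Lambda\to\infty}\frac{\mathbb E\operatorname{tr}\mathbf G}{\mathbb EN}.$$
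The limit exists by Lemma 1 in Appendix A. Since $\operatorname{tr}\tilde{\mathbf G}-\operatorname{tr}\mathbf G=LM-N$, full load is the largest load at which this ratio can vanish as $\rho\to\infty$.

The next proposition, proved by standard estimation arguments in Appendix C, explains the role of $\mathcal E_\epsilon$.

**Proposition 1.** *Fix the positions, and let the CS know $\mathbf H$.*

*(i) For $\mathbf x\sim\mathcal{CN}(\mathbf 0,\mathbf I)$, the least mean squared error over all receivers is $\mathbb E\operatorname{tr}\mathbf G$.*

*(ii) Suppose $\Gamma=\sum_n\mathbb E[G_{nn}/(1-G_{nn})]$ is finite. One unbiased linear receiver has error at most $\Gamma$ for every $\mathbf x$ that is independent of the fading and noise and satisfies $\mathbb E|x_n|^2\le1$. Averaging over positions, for $\rho\ge1$ and $0<\eta<1$,*
$$\limsup_{\Lambda\to\infty}\frac{\mathbb E[\Gamma;\,L\ge\Lambda]}{\mathbb EN}\le C\,\mathcal E_\epsilon(\rho)^{1-\eta}.$$

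*(iii) Let $\theta^\star\sim\mathcal{CN}(0,1)$. In each of $T$ rounds with fresh fading, let every client draw a fresh sample $\xi\sim\mathcal{CN}(\theta^\star,1)$ and send the gradient $\theta_t-\xi$ of $\frac12|\theta_t-\xi|^2$. Every server algorithm, with arbitrary memory, satisfies*
$$\mathbb E|\hat\theta-\theta^\star|^2\ge\frac1{1+T(N-\mathbb E\operatorname{tr}\mathbf G)}.$$
*With perfect links, the optimum is $1/(1+TN)$.*

Thus $\mathcal E_\epsilon$ is the least error per client for Gaussian updates. By (ii), arbitrary updates can be aggregated without bias at an arbitrarily small loss in the exponent. The event $L\ge\Lambda$ excludes only a vanishing fraction of deployments. By (iii), in this learning problem the channel costs at least a fraction $\mathcal E_\epsilon$ of the training data.

## IV. Error Analysis

### A. Arbitrary receivers

**Theorem 1.** *Under Assumption 1, let $\rho\ge1$, $q=\max\{2,\alpha-1\}$ and $\delta=\max\{\epsilon,\rho^{-1/q}\}$.*

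*(i) If $\alpha>3$, then*
$$\frac{c}{\rho\,\delta^{\alpha-2}\log^{C}(3/\delta)}\le\mathcal E_\epsilon(\rho)\le\frac{C\log^{\alpha/2-1}(3/\delta)}{\rho\,\delta^{\alpha-2}}.$$
*At full load, the upper bound improves to $C\rho^{-1/(\alpha-1)}$.*

*(ii) If $2<\alpha\le3$, then for every $\eta>0$,*
$$\frac{c}{\rho\,\delta}\le\mathcal E_\epsilon(\rho)\le\frac{C}{\rho\,\delta^{1+\eta}}.$$

The proof is in Appendix A. The following heuristic explains the full-load exponent. View reception as matching clients to antennas, where client $n$ is unmatched with probability $G_{nn}$ and antenna $i$ is idle with probability $\tilde G_{ii}$. Links of length about $w$ then carry a mass $\rho w^{2-\alpha}\mathcal E_0^2$ per unit area. A square of side $w$ has a random surplus of order $w$, which is $1/w$ per unit area. At the scale where long links can no longer export this surplus, it remains as error. Setting $\mathcal E_0=1/w=\rho w^{2-\alpha}\mathcal E_0^2$ gives $\mathcal E_0=\rho^{-1/(\alpha-1)}$. This exceeds the usual $\rho^{-1/2}$ exactly when $\alpha>3$.

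### B. User-centric receivers

A *$K$-receiver* assigns to each AP a set $\mathcal S_\ell$ of at most $K$ clients, as any function of the positions. It then applies a linear combiner computed from the positions and the channels $\{\mathbf h_{n\ell}:n\in\mathcal S_\ell\}$. The MRC receiver of [1] has this form.

**Theorem 2.** *Under Assumption 1, there is a constant $K_0$ such that the following holds for $K\ge K_0$, $\rho\ge1$ and all sufficiently large $\Lambda$. For $\mathbf x\sim\mathcal{CN}(\mathbf 0,\mathbf I)$, the least error per client over all $K$-receivers is*
$$\asymp\ \mathcal E_\epsilon\big(\min\{\rho,K^{\alpha/2-1}\}\big).$$

The proof is in Appendix D. Treating out-of-cluster interference as noise follows [16]. The lower bound also applies to channel estimates with independent errors, as in [1], since such errors only randomize the combiner.

**Corollary 1.** *Under Assumption 1, with Gaussian updates and $\Lambda\to\infty$ taken first:*

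- *$\lim_{\rho\to\infty}\rho\,\mathcal E_\epsilon(\rho)$ is finite for $\epsilon>0$ and equals $\epsilon^{1-q+o(1)}$ as $\epsilon\to0$.*
- *At full load and unlimited power, the best $K$-receiver has error per client $K^{-(\alpha-2)/(2q)+o(1)}$ as $K\to\infty$.*

Both statements follow from the theorems and the monotonicity of $\rho\,\mathcal E_\epsilon(\rho)$.

**Remark 1.** The lower bounds keep the transmitters of [1]. They do not cover coding, individual power control or transmitter CSI. The receivers attaining the upper bounds invert a matrix centrally, so Theorem 2 limits the CSI but not the computation.

## V. Comparison with Co-located Massive MIMO

For i.i.d. channel entries of variance $1/(LM)$, the error solves $1/\mathcal E=1+\rho(\epsilon+(1-\epsilon)\mathcal E)$ [5]. The table compares the resulting rates with ours, omitting $o(1)$ terms in exponents.

| | Co-located, i.i.d. | Cell-free, $2<\alpha\le3$ | Cell-free, $\alpha>3$ |
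|---|---|---|---|
| Error at full load | $\rho^{-1/2}$ | $\rho^{-1/2}$ | $\rho^{-1/(\alpha-1)}$ |
| Coefficient of $1/\rho$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ | $\epsilon^{-(\alpha-2)}$ |

Take the urban exponent $\alpha=3.67$ used in [4]. At full load, each tenfold reduction of the error asymptotically costs 26.7 dB instead of 20 dB, and the user-centric floor decays only as about $K^{-0.31}$. This compares slopes rather than absolute energies, since distributed APs retain the benefit of shorter links.

## VI. Conclusion

For blind uncoded OTA-FL under Assumption 1, an optimal receiver removes the interference floor up to and including full load. We determined the exponents of its error in the SNR and the spare antenna fraction, and those of the best linear receiver in the number of known channels. Above path-loss exponent three, fluctuations in client density impose a polynomial penalty that no receiver avoids. The exact logarithmic factors and the effect of other AP layouts remain open.

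## Appendix A: Proof of Theorem 1

Write $g=g_\epsilon=\lambda\mathcal E_\epsilon\le M$. The lengths $w,w_0,W$ are always *dyadic*, that is, in $\{1,2,4,\dots\}$, including in sums. Let $\tilde{\mathbf G}_\ell$ be the diagonal block of $\tilde{\mathbf G}$ belonging to AP $\ell$. Define the mass of long links by
$$P_\rho(w)=\limsup_{\Lambda\to\infty}\frac{\rho}{\Lambda^2}\,\mathbb E\sum_{n,\ell:\,|u_n-a_\ell|\ge w}G_{nn}\operatorname{tr}(\mathbf R_{n\ell}\tilde{\mathbf G}_\ell).\tag{1}$$
We use four lemmas, proved in Appendix B.

**Lemma 1.** *The limit defining $g$ exists. The function $g(\rho)$ is nonincreasing, $\rho g(\rho)$ is nondecreasing, and*
$$g_\epsilon\le g_0\le g_\epsilon+\epsilon M,\qquad g\ge\frac{\lambda}{1+C\rho(g+\epsilon M)}.$$
*In particular, $g$ is positive and continuous, $g(1)\ge c$, and $g_0(\rho)\ge c\rho^{-1/2}$ for $\rho\ge1$.*

**Lemma 2.** *For $0<s\le\rho$,*
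$$P_\rho(w)\ge c\rho w^{2-\alpha}\big[g(\rho)^2-Cw^{-2}\big],\tag{2}$$
$$P_\rho(w)\le C\int_s^\rho g(t)\frac{dt}t+Csw^{2-\alpha}\big[g(s)(g(s)+\epsilon M)+w^{-2}\big].\tag{3}$$

**Lemma 3.** *Let $\epsilon=0$, let $W$ be sufficiently large, and put $\rho=W^{9q}$. If $g_0(\rho)<W^{-8}$, then*
$$\sum_{w\le W}w^2P_\rho(w)\ge\frac{cW}{\log W}.$$

**Lemma 4.** *For $\epsilon>0$, there is a $w_0$ with $\epsilon^{-1}\le w_0\le C\epsilon^{-1}\sqrt{\log(3/\epsilon)}$ such that, for all $\rho$,*
$$\rho g(\rho)\le C+C\epsilon^{-1}w_0^{\alpha-2}P_\rho(w_0).$$

**Step 1: Upper bound at full load.** Take $\zeta=1/(\alpha-1)$ if $\alpha>3$, and $\zeta=1/(2+\eta)$ otherwise. In both cases $\zeta<1/2$ and $1/\zeta\ge\alpha-1$.

Fix $\rho_1>0$, let $\rho$ maximize $t^\zeta g_0(t)$ over $(0,\rho_1]$, and put $g_*=g_0(\rho)$. Then $g_0(t)\le g_*(\rho/t)^\zeta$ for $t\le\rho$. Choose $w\in[C_1/g_*,2C_1/g_*)$, with $C_1\ge M$ so large that the bracket in (2) is at least $g_*^2/2$. Applying (2), and (3) with $s=\rho/k$, gives for every $k\ge1$
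$$c\rho g_*^\alpha\le P_\rho(w)\le Ck^\zeta g_*+Ck^{2\zeta-1}\rho g_*^\alpha.$$
Since $2\zeta<1$, a large constant $k$ absorbs the last term into the left side. Hence $\rho g_*^{\alpha-1}\le C$. As $g_*\le M$, this implies $\rho g_*^{1/\zeta}\le C$. The bound does not depend on $\rho_1$, so
$$g_\epsilon(t)\le g_0(t)\le Ct^{-\zeta}\qquad\text{for all }t>0.\tag{4}$$
This proves the upper bounds when $\delta=\rho^{-1/q}$.

**Step 2: Upper bound with spare antennas.** Let $s=\epsilon^{-1/\zeta}$ and $\rho\ge s$. By (3) and (4), $P_\rho(w_0)\le C\epsilon+Cs\epsilon^2w_0^{2-\alpha}$. Lemma 4 gives
$$\rho g_\epsilon(\rho)\le Cw_0^{\alpha-2}+C\epsilon^{1-1/\zeta}.$$
Monotonicity extends this to $\rho<s$. This proves the upper bounds when $\delta=\epsilon$.

**Step 3: Lower bound at full load for $\alpha>3$.** Let $s$ be large, and put
$$v=s^{1/q},\qquad b=\min\{\alpha-3,\tfrac12\},\qquad J=\int_s^\infty g_0(t)\frac{dt}t.$$
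Choose $W\asymp v(\log v)^{2/b}$ and $\rho=W^{9q}$. By (4), Lemma 3 applies.

For $w\le v$, use (3) with $w^q$ in place of $s$. Together with (4), it gives $P_\rho(w)\le C/w$. For $w>v$, use (3) with $s$ itself and $g_0(s)\le C/v$ to get
$$P_\rho(w)\le CJ+Cw^{-1}(v/w)^{\alpha-3}.$$
Summing over $w$,
$$\frac{cW}{\log W}\le CW^2J+CW(v/W)^b\le CW^2J+\frac{CW}{\log^2v}.$$
Thus $J\ge c/(W\log W)$. Splitting the integral at $s^2$ gives $J\le g_0(s)\log s+Cs^{-2/q}$. Therefore, for all large $s$,
$$g_0(s)\ge c\,s^{-1/q}(\log s)^{-2-2/b}.\tag{5}$$

**Step 4: Lower bound at every load.** If $\delta$ is bounded away from zero, use $\rho g(\rho)\ge g(1)\ge c$. Otherwise take $s=\delta^{-q}\log^{-C_2}(3/\delta)$ if $\alpha>3$, and $s=c_2\delta^{-2}$ if $\alpha\le3$. For large $C_2$ and small $c_2$, (5) and Lemma 1 respectively give $g_0(s)\ge2M\delta$. Since $s\le\delta^{-q}\le\rho$,
$$\rho g_\epsilon(\rho)\ge sg_\epsilon(s)\ge s\big(g_0(s)-\epsilon M\big)\ge Ms\delta.$$
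This is the claimed lower bound. ∎

## Appendix B: Proofs of Lemmas 1–4

We work at large finite $\Lambda$. Here $g=\Lambda^{-2}\mathbb E\operatorname{tr}\mathbf G$, and $P$ denotes (1) without the limit. No constant depends on $\Lambda$, so the lemmas follow on letting $\Lambda\to\infty$.

### A. Preliminaries

Let $\chi$ be a Poisson process with finite intensity measure $\mu$, and let $D_xf=f(\chi\cup\{x\})-f(\chi)$. We use these standard facts [17].

- *Mecke formula:* $\mathbb E\sum_{x\in\chi}f(x,\chi)=\int\mathbb Ef(x,\chi\cup\{x\})\,d\mu$ for $f\ge0$.
- *Poincaré inequality:* $\operatorname{var}f\le\int\mathbb E(D_xf)^2d\mu$ for square-integrable $f$.
- *Harris–FKG inequality:* square-integrable increasing functions of $\chi$ have nonnegative covariance.
- *Perturbation formula:* under the intensity $\mu+t\nu$, we have $\frac{d^k}{dt^k}\mathbb E_tf=\int\mathbb E_tD_{x_1}\cdots D_{x_k}f\,d\nu^{\otimes k}$.

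The last formula is termwise differentiation of the Poisson series. It is valid when $|f(\chi)|\le\sum_{x\in\chi}f_1(x)$ for some $f_1$ integrable with respect to $\mu+|\nu|$.

**Insertion rule.** Adding a column to $\mathbf H$ lowers the diagonal entries of $\tilde{\mathbf G}$, by at most one in total. It raises those of $\mathbf G$, by at most one in total, where the new entry is counted from zero. For a new row, the roles are exchanged.

Indeed, $\tilde{\mathbf G}$ decreases by a rank-one matrix lying between $\mathbf 0$ and $\mathbf I$. The old block of $\mathbf G$ increases by the Schur complement formula, and $\operatorname{tr}\mathbf G-\operatorname{tr}\tilde{\mathbf G}$ increases by exactly one.

A client added at $u$ has a channel $\mathbf h\sim\mathcal{CN}(\mathbf 0,\mathbf B(u))$, where $\mathbf B(u)=\operatorname{diag}(\mathbf R(u-a_\ell))_\ell$. Its diagonal entry of $\mathbf G$ is
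$$G^+=(1+\rho\mathbf h^H\tilde{\mathbf G}\mathbf h)^{-1}.\tag{6}$$

A *$w$-box* is a square $z+[0,w)^2$ with $z\in w\mathbb Z^2$. For a box $Q$, let $U(Q)$ be the sum of $G_{nn}$ over its clients, and $V(Q)$ the sum of $\tilde G_{ii}$ over its antennas.

**Lemma 5.** *For every $w$-box $Q$, we have $\mathbb EU(Q)=gw^2$ and $\mathbb EV(Q)=(g+\epsilon M)w^2$. Both variances are at most $Cw^2$. Moreover,*
$$\Pr\{V(Q)\le\epsilon w^2/16\}\le2e^{-\epsilon^2w^2/32}.\tag{7}$$

*Proof.* The means follow from invariance under integer translations.

Given the APs, the clients with their columns form a Poisson process. The insertion rule gives $\sum_Q(D_xU(Q))^2\le1$, so the conditional variances of the $U(Q)$ sum to at most $\lambda\Lambda^2$. For Poisson APs, adding an AP changes the conditional means by at most $M$ in total. The variances of these means therefore sum to at most $M^2\Lambda^2$. All $\Lambda^2/w^2$ boxes have the same variance, so $\operatorname{var}U(Q)\le(\lambda+M^2)w^2$. The same argument applies to $V$.

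For (7), let $f\ge0$ be a monotone function of a Poisson process of intensity $t\mu$, and suppose one extra point changes $f$ by at most $b$. Let $n$ be the number of points. Both $n+(f-a)_+/b$ and $n-(f-a)_+/b$ are increasing, and $(f-a)_+$ vanishes on $A=\{f\le a\}$. Harris–FKG thus gives
$$\Big|t\frac d{dt}\Pr{}_t(A)\Big|=|\operatorname{cov}_t(n,1_A)|\ge\Pr{}_t(A)\,\frac{\mathbb E_tf-a}b.$$
Integrating from $t$ to any $t'$ in the direction in which $f$ decreases yields
$$\Pr{}_t(f\le a)\le\exp\big(-|\log(t'/t)|\,(\mathbb E_{t'}f-a)/b\big).\tag{8}$$

Let $\bar V$ be the mean of $V(Q)$ given the APs, with the client intensity raised to $(1-\epsilon/2)M$. If $\bar V>\epsilon w^2/8$, then (8) with $b=1$ bounds the conditional probability in (7) by $e^{-\epsilon^2w^2/32}$.

Recall that $\operatorname{tr}\tilde{\mathbf G}\ge LM-N$. On the grid, this gives $\bar V\ge\epsilon Mw^2/2$. For Poisson APs of intensity $1-\epsilon/4$, it gives $\mathbb E\bar V\ge\epsilon Mw^2/4$. Then (8) with $b=M$ shows that $\Pr\{\bar V\le\epsilon w^2/8\}\le e^{-\epsilon^2w^2/32}$ at unit intensity. ∎

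Next, define
$$\Phi_\rho(\mathbf H)=\log\det(\mathbf I+\rho\mathbf H^H\mathbf H)=\log\sum_{|I|=|J|}\rho^{|I|}|\det\mathbf H_{I,J}|^2,\tag{9}$$
where the second form is the Cauchy–Binet expansion over square submatrices.

Given the APs, let $\varphi(\mathbf B)=\mathbb E\log(1+\rho\mathbf h^H\tilde{\mathbf G}\mathbf h)$ for an independent $\mathbf h\sim\mathcal{CN}(\mathbf 0,\mathbf B)$. Multiply block $\ell$ of $\mathbf B(u)$ by a factor $k$, and let $p_\ell(u)$ be the derivative of $\varphi$ in $k$ at $k=1$.

The complex Hessian of $\log(1+\rho\mathbf h^H\tilde{\mathbf G}\mathbf h)$ is $\rho G^+\tilde{\mathbf G}^+$, where $\tilde{\mathbf G}^+$ is $\tilde{\mathbf G}$ after inserting $\mathbf h$. Gaussian integration by parts, and a common scaling of all blocks, give respectively
$$p_\ell(u)=\rho\,\mathbb E\big[G^+\operatorname{tr}(\mathbf R(u-a_\ell)\tilde{\mathbf G}^+_\ell)\big]\ge0,\qquad\sum_\ell p_\ell(u)=1-\mathbb EG^+\le1.$$
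By the Mecke formula,
$$\Lambda^2P_\rho(w)=\lambda\,\mathbb E\int\sum_{\ell:\,|u-a_\ell|\ge w}p_\ell(u)\,du.\tag{10}$$

**Lemma 6.** *Fix the APs and bounded positive functions $m,k_\ell$. Let $\mathbf H'$ be the channel matrix when the client intensity is $\lambda m(u)$ and the link covariances are $k_\ell(u)\mathbf R(u-a_\ell)$. Then*
$$\mathbb E\Phi_\rho(\mathbf H')-\mathbb E\Phi_\rho(\mathbf H)\le\lambda\int\Big[(m-1)\varphi(\mathbf B(u))+m\sum_\ell(k_\ell-1)p_\ell\Big]du.$$

*Proof.* The columns of $\mathbf H$ and $\mathbf H'$ are Poisson processes on $\mathbb C^{LM}$, with intensities $\mu$ and $\mu'$, say. Since $0\le\Phi_\rho\le\rho\|\mathbf H\|_F^2$, the perturbation formula applies. Put
$$\mathbf a=\frac{\sqrt\rho\,\tilde{\mathbf G}^{1/2}\mathbf h}{(1+\rho\mathbf h^H\tilde{\mathbf G}\mathbf h)^{1/2}},$$
and define $\mathbf a'$ from $\mathbf h'$ likewise. The determinant lemma gives
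$$D_{\mathbf h}\Phi_\rho=\log(1+\rho\mathbf h^H\tilde{\mathbf G}\mathbf h),\qquad D_{\mathbf h}D_{\mathbf h'}\Phi_\rho=\log(1-|\mathbf a^H\mathbf a'|^2)=-\sum_{j\ge1}\frac{|\mathbf a^H\mathbf a'|^{2j}}j.$$
Each kernel $|\mathbf a^H\mathbf a'|^{2j}$ is positive semidefinite, being the inner product of $(\mathbf a\mathbf a^H)^{\otimes j}$ and $(\mathbf a'\mathbf a'^H)^{\otimes j}$. Hence $\mathbb E\Phi_\rho$ is concave along $\mu+t(\mu'-\mu)$. Its increment from $t=0$ to $t=1$ is at most its initial derivative,
$$\lambda\int\big[m\,\varphi(\mathbf B'(u))-\varphi(\mathbf B(u))\big]du,$$
where $\mathbf B'(u)$ is the modified covariance. Finally,
$$\varphi(\mathbf B)=\mathbb E\int_0^\infty\Big[1-\det(\mathbf I+t\rho\tilde{\mathbf G}^{1/2}\mathbf B\tilde{\mathbf G}^{1/2})^{-1}\Big]e^{-t}\frac{dt}t$$
is concave in $\mathbf B$, because the reciprocal determinant is log-convex. Thus $\varphi(\mathbf B')\le\varphi(\mathbf B)+\sum_\ell(k_\ell-1)p_\ell$. ∎

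### B. Proof of Lemma 1

Let $\mathbf H'$ omit all links between different $w$-boxes. Then
$$\mathbb E\|\mathbf H-\mathbf H'\|_F^2\le C\Lambda^2\int(1+|z|)^{-\alpha}\min\{1,(1+|z|)/w\}\,dz,$$
and the integral tends to zero as $w\to\infty$. The function $t\mapsto(1+\rho t^2)^{-1}$ is $\sqrt\rho$-Lipschitz, and the vector of singular values is 1-Lipschitz in the Frobenius norm. So $\operatorname{tr}\mathbf G$ changes by at most $\sqrt{\rho N}\|\mathbf H-\mathbf H'\|_F$. The expected trace per unit area for $\mathbf H'$ does not depend on $\Lambda\ge2w$. Hence $g$ is Cauchy in $\Lambda$.

The monotonicity claims hold for each eigenvalue separately. The comparison of $g_\epsilon$ with $g_0$ follows from the insertion rule. Finally, the Mecke formula, (6) and Jensen's inequality give
$$g\ge\frac{\lambda}{1+\rho\Lambda^{-2}\,\mathbb E\int\operatorname{tr}(\mathbf B(u)\tilde{\mathbf G})\,du},$$
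and $\int\mathbf B(u)\,du\preceq C\mathbf I$. ∎

### C. Proof of Lemma 2

In (1), keep only the links from each $w$-box $Q$ to $Q'=Q+(2w,0)$. Their lengths lie in $[w,4w]$, so
$$P_\rho(w)\ge c\rho w^{-\alpha-2}\,\mathbb E[U(Q)V(Q')].\tag{11}$$
Lemma 5 bounds the covariance of $U(Q)$ and $V(Q')$ by $Cw^2$ in absolute value, which gives (2).

For dyadic $v\ge w$, links of length in $[v,2v)$ join each $v$-box to at most 25 boxes. Applying Lemma 5 at SNR $s$ and summing the geometric series over $v$ gives
$$P_s(w)\le Csw^{2-\alpha}\big[g(s)(g(s)+\epsilon M)+w^{-2}\big].\tag{12}$$

Let $\mathbf H(z)$ be $\mathbf H$ with all links of length at least $w$ multiplied by $z\in\mathbb C$. Put $f_\rho(t)=\Lambda^{-2}\mathbb E\Phi_\rho(\mathbf H(e^{t/2}))$. Lemma 6 and (10) give
$$f_\rho(t)-f_\rho(0)\le(e^t-1)P_\rho(w)\qquad\text{for all real }t.\tag{13}$$
By (9), $\Phi_\rho(\mathbf H(z))$ is subharmonic in $z$. Its mean depends only on $|z|$, so $f_\rho$ is convex. Letting $t\uparrow0$ in (13) shows that its left derivative at zero is at least $P_\rho(w)$. Hence
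$$P_\rho(w)\log2\le f_\rho(\log2)-f_\rho(0).$$

For any matrix, the derivative of $\Phi_\rho-N\log\rho$ in $\log\rho$ is $-\operatorname{tr}\mathbf G\le0$. Apply the inequality to $\mathbf H(\sqrt2)$ and the identity to $\mathbf H$. Then use (13) at SNR $s$:
$$P_\rho(w)\log2\le f_s(\log2)-f_s(0)+\int_s^\rho g(t)\frac{dt}t\le P_s(w)+\int_s^\rho g(t)\frac{dt}t.$$
With (12), this proves (3). ∎

### D. Proof of Lemma 3

We perturb the client density in one box and rescale the channels so as to profit from the resulting surplus. Convexity bounds the profit from below, and Lemma 6 bounds it from above.

Fix a $W$-box $Q$ and $\beta\in(0,1]$. Put
$$\psi(u)=\operatorname{dist}(u,Q^c)/W,\qquad\sigma=\beta\psi/W.$$
Then $0\le\psi\le1/2$ and $\int\psi^2=W^2/24$. For $\tau=\pm1$, let $\mathbb E_\tau$ denote expectation under the client intensity $M(1-\tau\sigma)$. Write $\Delta_\ell(u)=\psi(a_\ell)-\psi(u)$, and let $\mathbf H^\tau$ have blocks $e^{\tau\Delta_\ell(u_n)/2}\mathbf h_{n\ell}$. We estimate
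$$\Xi=\frac12\sum_{\tau=\pm1}\mathbb E_\tau\Phi_\rho(\mathbf H^\tau)-\mathbb E\Phi_\rho(\mathbf H).$$

*Upper bound.* Apply Lemma 6 with $m=1-\tau\sigma$ and $k_\ell=e^{\tau\Delta_\ell}$. Averaging over $\tau$ cancels the odd terms and leaves
$$\Xi\le M\,\mathbb E\int\sum_\ell p_\ell\,(\cosh\Delta_\ell-1-\sigma\sinh\Delta_\ell)\,du\le C+2M\,\mathbb E\int\sum_\ell p_\ell\Delta_\ell^2\,du.$$
Here the parenthesis is at most $2\Delta_\ell^2+\sigma^2$, and $\sum_\ell p_\ell\le1$.

The last expectation is the same for all $\Lambda^2/W^2$ choices of $Q$. A link of length $r$ has $\Delta_\ell\ne0$ for at most two of them, and it always has $\Delta_\ell^2\le\min\{r,W\}^2/W^2$. Also,
$$\min\{r,W\}^2\le1+4\sum_{w\le W}w^21_{\{r\ge w\}}.$$
Averaging over $Q$ and using (10) gives
$$\Xi\le C+C\sum_{w\le W}w^2P_\rho(w).\tag{14}$$

*Lower bound.* The matrix $\mathbf H^\tau$ is obtained by scaling rows and columns. By (9), $\Phi_\rho(\mathbf H^\tau)$ is the logarithm of a sum of exponentials in $\tau$, so it is convex in real $\tau$. Scaling row $i$ by $e^{t/2}$ changes $\Phi_\rho$ at rate $1-\tilde G_{ii}$ at $t=0$. For column $n$, the rate is $1-G_{nn}$. Therefore
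$$\Phi_\rho(\mathbf H^\tau)\ge\Phi_\rho(\mathbf H)+\tau M\sum_\ell\psi(a_\ell)-\tau\sum_n\psi(u_n)-X,\qquad X=U(Q)+V(Q).$$
The law under $\mathbb E_\tau$ has density $Z_\tau=e^{\tau M\int\sigma}\prod_n(1-\tau\sigma(u_n))$ with respect to the original law. Put $Z=(Z_++Z_-)/2$. Averaging over $\tau$, and using $M\int\psi\sigma=M\beta W/24$, gives
$$\Xi\ge\frac{M\beta W}{24}+\mathbb E[(Z-1)\Phi_\rho(\mathbf H)]-\mathbb E[ZX].\tag{15}$$
Since $\mathbb EZ_\tau Z_{\tau'}=\exp(\tau\tau'M\int\sigma^2)$, we have
$$\mathbb E(Z-1)^2=\cosh(M\beta^2/24)-1\le C\beta^4.$$

Let $\mathcal F$ record the APs and the clients outside $Q$, with their channels. Then $\mathbb E[Z\mid\mathcal F]=1$, and the Poincaré inequality gives
$$\mathbb E\operatorname{var}(\Phi_\rho\mid\mathcal F)\le M\int_Q\mathbb E\log^2(1+\rho\|\mathbf h\|^2)\,du\le CW^2\log^2\rho.$$
By Cauchy–Schwarz and $\rho=W^{9q}$, the middle term of (15) is at least $-C\beta^2W\log W$.

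For the last term, $\mathbb EX=2gW^2\le2W^{-6}$ by hypothesis. Also $\mathbb EX^3\le CW^6$, since $X$ is at most the number of clients and antennas in $Q$. Thus $\mathbb EX^2\le(\mathbb EX\,\mathbb EX^3)^{1/2}\le C$, and $\mathbb E[ZX]\le C$.

Combining (14) and (15),
$$\frac{M\beta W}{24}-C\beta^2W\log W-C\le C\sum_{w\le W}w^2P_\rho(w).$$
Taking $\beta=c/\log W$ with $c$ small proves the lemma. ∎

### E. Proof of Lemma 4

Let $w_0$ be the least dyadic number above $C_3\epsilon^{-1}\sqrt{\log(3/\epsilon)}$, where $C_3$ is large. In particular, $\epsilon w_0^2\ge32$. Take $w_0$-boxes $Q,Q'$ as in (11). We split
$$\rho g=\rho w_0^{-2}\,\mathbb EU(Q)$$
according to whether $V(Q')>\epsilon w_0^2/32$. By (11), this event contributes at most $C\epsilon^{-1}w_0^{\alpha-2}P_\rho(w_0)$.

For its complement, use the Mecke formula. Inserting a client lowers $V(Q')$ by at most one, so the contribution is at most
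$$\lambda\sup_{u\in Q}\mathbb E[\rho G^+;A],\qquad A=\{V(Q')\le\epsilon w_0^2/16\}.$$
Here $A$ refers to the network before insertion.

For $2w_0\le w\le\Lambda$, let $Q_w$ be the $w$-box containing $Q$. Call it *rich* if $V(Q_w)>\epsilon w^2/16$. The restriction of $\mathbf B(u)$ to the antennas in $Q_w$ is at least $cw^{-\alpha}\mathbf I$. The restriction of $\tilde{\mathbf G}$ has eigenvalues in $[0,1]$ with sum $V(Q_w)$. Passing to a principal minor, and using $1+xy\ge(1+x)^y$ for $x\ge0$ and $y\in[0,1]$, we get
$$\mathbb E_{\mathbf h}e^{-t\mathbf h^H\tilde{\mathbf G}\mathbf h}=\det(\mathbf I+t\mathbf B^{1/2}\tilde{\mathbf G}\mathbf B^{1/2})^{-1}\le(1+ctw^{-\alpha})^{-V(Q_w)}.$$
By (6), $\rho G^+\le1/(\mathbf h^H\tilde{\mathbf G}\mathbf h)$. Integrating over $t>0$ therefore shows that $\mathbb E_{\mathbf h}[\rho G^+]\le C\epsilon^{-1}w^{\alpha-2}$ whenever $Q_w$ is rich.

The probability that $A$ holds and $Q_w$ is the smallest rich box is at most $2e^{-\epsilon^2w^2/128}$. This follows from (7), applied to $Q'$ if $w=2w_0$ and to $Q_{w/2}$ otherwise. If no box is rich, use $\rho G^+\le\rho$ and (7) with $w=\Lambda$. Hence
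$$\mathbb E[\rho G^+;A]\le C\sum_{w\ge2w_0}\epsilon^{-1}w^{\alpha-2}e^{-\epsilon^2w^2/128}+2\rho e^{-\epsilon^2\Lambda^2/32}.$$
The sum is at most $C\epsilon^{1-\alpha}e^{-\epsilon^2w_0^2/64}$, which is bounded when $C_3$ is large. The last term vanishes as $\Lambda\to\infty$. ∎

## Appendix C: Proof of Proposition 1

Multiplying the columns of $\mathbf H$ by independent uniform phases $d_n$ preserves its law and multiplies $G_{nm}$ by $\bar d_nd_m$. Hence
$$\mathbb E\,\mathbf 1^T\mathbf G\mathbf 1=\mathbb E\operatorname{tr}\mathbf G.\tag{16}$$

*(i)* The posterior covariance of $\mathbf x$ is $\mathbf G$, so the claim follows from (16).

*(ii)* Use the estimate $\sum_n[\sqrt\rho\,\mathbf G\mathbf H^H\mathbf y]_n/(1-G_{nn})$. Its error is
$$\sum_n\frac{[\sqrt\rho\,\mathbf G\mathbf H^H\mathbf z]_n-\sum_{m\ne n}G_{nm}x_m}{1-G_{nn}}.$$
Under the phase change, its terms acquire the distinct nontrivial characters $\bar d_n$ and $\bar d_nd_m$. They are therefore centered and orthogonal, given $\mathbf x$. Since $\rho\mathbf G\mathbf H^H\mathbf H\mathbf G=\mathbf G-\mathbf G^2$, the terms with index $n$ contribute at most
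$$\mathbb E\,\frac{(\mathbf G-\mathbf G^2)_{nn}+\sum_{m\ne n}|G_{nm}|^2}{(1-G_{nn})^2}=\mathbb E\,\frac{G_{nn}}{1-G_{nn}}.$$

For the averaged bound, fix an integer $p\ge1/\eta$. By Hölder's inequality and $G_{nn}\le1$, it suffices to show
$$\mathbb E\Big[\sum_n(1-G_{nn})^{-p};\,L\ge2p\Big]\le C\Lambda^2.$$
We have $(1-G_{nn})^{-1}=1+1/S_n$, where $S_n$ is the largest signal-to-interference-plus-noise ratio of client $n$ over linear combiners. Using antenna $i$ alone gives $S_n\ge|H_{in}|^2/(1+I_i)$, with $I_i=\sum_{m\ne n}|H_{im}|^2$. Take one antenna at each of the $2p$ nearest APs. Then
$$S_n^{-p}\le\prod_{i=1}^{2p}(1+I_i)^{1/2}|H_{in}|^{-1}.$$

Apply the Mecke formula and condition on the APs. The $H_{in}$ are independent of each other and of the $I_i$. They satisfy $\mathbb E|H_{in}|^{-1}\le C(1+r)^{\alpha/2}$, where $r$ is the distance to the $2p$-th nearest AP. On $\{L\ge2p\}$, the moments of $r$ are bounded uniformly in $\Lambda$. The same holds for $I_i$, whose $k$-th cumulant is at most $\lambda k!\,C_0^k\int(1+|z|)^{-k\alpha}dz$. This gives the required bound.

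*(iii)* After subtracting the known contribution of $\theta_t$, the CS has a linear Gaussian observation of $\theta^\star$ with precision
$$\rho\,\mathbf 1^T\mathbf H_t^H\tilde{\mathbf G}_t\mathbf H_t\mathbf 1=\mathbf 1^T(\mathbf I-\mathbf G_t)\mathbf 1,$$
where the subscript denotes the round. The posterior variance is $[1+\sum_t\mathbf 1^T(\mathbf I-\mathbf G_t)\mathbf 1]^{-1}$. Jensen's inequality and (16) give the bound. With perfect links, each round has precision $N$. ∎

## Appendix D: Proof of Theorem 2

Put $s=\min\{\rho,K^{\alpha/2-1}\}$, and let $\mathbf G_s$ be $\mathbf G$ at SNR $s$. Let $\hat{\mathbf H}$ keep only the known links. The estimate $\mathbf v^H\mathbf y/\sqrt\rho$ has mean squared error
$$\mathbb E\big[\|\mathbf H^H\mathbf v-\mathbf 1\|^2+\rho^{-1}\|\mathbf v\|^2\big]=\mathbb E\big[\|\hat{\mathbf H}^H\mathbf v-\mathbf 1\|^2+\mathbf v^H\boldsymbol\Sigma\mathbf v\big],\tag{17}$$
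where $\boldsymbol\Sigma$ is block diagonal with blocks $\boldsymbol\Sigma_\ell=\rho^{-1}\mathbf I+\sum_{n\notin\mathcal S_\ell}\mathbf R_{n\ell}$.

By Lemma 1, $\mathcal E_\epsilon(s)\ge c/s\ge cK^{1-\alpha/2}$. Additive terms of order $\Lambda^2e^{-cK}$ are therefore negligible for $K\ge K_0$.

*Lower bound.* Let $\lambda\pi r^2=4K$. Call an AP *sparse* if fewer than $2K$ clients lie within distance $r$ of it. This has probability at most $e^{-cK}$. Every other AP has at least $K$ unserved clients within distance $r$, whatever the association, so $\boldsymbol\Sigma_\ell\succeq(c/s)\mathbf I$.

Let $\boldsymbol\Pi$ project onto the antennas of the APs that are not sparse. Combining the two forms of (17), the error is at least
$$c\,\mathbb E\inf_{\mathbf v}\big[\|\mathbf H^H\mathbf v-\mathbf 1\|^2+s^{-1}\|\boldsymbol\Pi\mathbf v\|^2\big]=c\,\mathbb E\,\mathbf 1^T\mathbf G'\mathbf 1=c\,\mathbb E\operatorname{tr}\mathbf G'.$$
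Here $\mathbf G'$ is the posterior covariance at SNR $s$ when the sparse APs are noiseless, and the last equality follows as in (16). The matrix $\mathbf G_s-\mathbf G'$ lies between $\mathbf 0$ and $\mathbf I$, and its rank is at most the number of noiseless antennas. Hence $\mathbb E\operatorname{tr}\mathbf G'\ge\mathbb E\operatorname{tr}\mathbf G_s-M\Lambda^2e^{-cK}$.

*Upper bound.* Now let $\lambda\pi r^2=K/2$, and let $\mathbf H_r$ keep the links of length at most $r$. Call a client or AP *bad* if the sum of $(1+\text{length})^{-\alpha}$ over its longer links exceeds $C_4r^{2-\alpha}$. Also call an AP bad if more than $K$ clients lie within distance $r$.

Each such sum has terms at most $r^{-\alpha}$ and mean at most $Cr^{2-\alpha}$. For large $C_4$, the Poisson Chernoff bound shows that a node is bad with probability at most $Ce^{-cK}$. With grid APs, no client is bad.

Let each good AP serve the clients within distance $r$, and discard the bad APs. At good APs, $\boldsymbol\Sigma_\ell\preceq(C/s)\mathbf I$. Minimizing (17), and using phase symmetry and the insertion rule, gives an error of at most
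$$C\,\mathbb E\operatorname{tr}(\mathbf I+s\mathbf H_r^H\mathbf H_r)^{-1}+C\Lambda^2e^{-cK}.$$

Averaging $\mathbf H^H\mathbf H$ over the long links gives $\mathbf H_r^H\mathbf H_r+\mathbf D$, where $\mathbf D$ is diagonal and $sD_{nn}\le C$ for good clients. The trace of the inverse is convex, and deleting the entry of $\mathbf D$ for one bad client changes it by at most one. Therefore
$$\mathbb E\operatorname{tr}\mathbf G_s\ge\mathbb E\operatorname{tr}(\mathbf I+s\mathbf H_r^H\mathbf H_r+s\mathbf D)^{-1}\ge c\,\mathbb E\operatorname{tr}(\mathbf I+s\mathbf H_r^H\mathbf H_r)^{-1}-C\Lambda^2e^{-cK}.$$
The last two displays give the upper bound. ∎
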